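\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\is}{\operatorname{is}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{NP-Hardness and Sharper Cryptographic Hardness of Learning With Homogeneous Halfspaces Under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

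\begin{document}
\maketitle

\begin{abstract}
Agnostic learning, one-sided reliable learning and fairness auditing each ask for a homogeneous halfspace within additive error $\eps$ of the best one. For standard Gaussian marginals on $\R^d$, Huang and Juba ruled out polynomial-time algorithms at $\eps=1/\log^{1/2+c}d$, assuming that Learning With Errors (LWE) in dimension $n$ needs time $2^{n^{1-o(1)}}$. We strengthen this in two directions.

First, we remove the cryptographic assumption, at the price of a smaller $\eps$. All three problems are NP-hard at $\eps=d^{-c}$ for every $c>0$, even when the label is a deterministic function whose formula is given to the algorithm. They are hard at $\eps=1/\log^{3/2+c}d$ if 3SAT with $N$ clauses needs time $2^{N^{1-o(1)}}$.

Second, under the assumption of Huang and Juba we prove hardness at $\eps=1/\log^{c}d$ for every $c>0$. The time lower bound is $d^{(1/\eps)^{2-\delta}}$ for every $\delta>0$, and it also holds for improper learners, where the exponent $2$ is optimal. Their original conclusion already follows if LWE cannot be solved in time $2^{O(\sqrt n)}$.
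\end{abstract}

\section{Introduction}

A homogeneous halfspace is a function $h_u(x)=\sgn\ip ux$ given by a unit vector $u\in\R^d$. Fitting a halfspace to arbitrary labels is NP-hard when an adversary also chooses the distribution of $x$ \cite{FGKP,GR}. Those proofs write the hard instance into that distribution, which is not possible once $x$ must be Gaussian. Lower bounds for the Gaussian case have rested on average-case assumptions, on the Small-Set Expansion hypothesis, or on restricted models of computation.

We ask which assumption is needed for hardness in the Gaussian case, and how large an error can be ruled out. Throughout, an algorithm receives i.i.d.\ examples from a distribution $\D$ of $(x,y)\in\R^d\times\{\pm1\}$ with $x\sim\N(0,I_d)$. Following \cite{HJ26}, we call it a \emph{$(1,\eps)$-approximation algorithm} if it returns a unit vector whose objective value is within $\eps$ of the optimum. We fix the success probability at $9/10$.

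\subsection{Agnostically Learning Halfspaces}

The first objective is the classification error.

\begin{problem}[Agnostic Learning]\label{p:ag}
Minimize $\Pr\{y\ne h_u(x)\}$ over unit vectors $u$.
\end{problem}

An \emph{improper} learner competes with the same optimum, but may return any hypothesis that can be evaluated within its time bound.

\medskip\noindent\textbf{Prior Work on Problem \ref{p:ag}:}
Polynomial regression is an improper learner with running time $d^{O(1/\eps^2)}$ \cite{KKMS,DKN}, which is optimal for statistical query algorithms \cite{DKPZ}. Tikhonov and Vasilyan \cite{TV} obtain the same dependence on $d$ with a proper learner for general halfspaces.

Klivans and Kothari \cite{KK} derived a $d^{\Omega(\log(1/\eps))}$ lower bound from the hardness of sparse parity with noise. Tiegel \cite{Tie} proved hardness at inverse polynomial error from lattice problems. Assuming sub-exponential hardness of LWE, Diakonikolas, Kane and Ren \cite{DKR} excluded time
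\begin{equation}\label{e:old}
d^{O\left((\eps\sqrt{\log d})^{-2\alpha}\right)}\qquad\text{for }\alpha<1\text{ and }\eps\le1/\log^{1/2+c}d
\end{equation}
for general halfspaces, down to $\eps$ about $d^{-1/2}$. Huang and Juba \cite{HJ26} proved \eqref{e:old} for homogeneous halfspaces.

The closest worst-case result is due to Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ}. They learn Gaussian halfspaces with label queries in time $\poly(d)2^{\poly(1/\eps)}$. They also show that a proper learner running in time $\poly(d/\eps)$ would refute the Small-Set Expansion hypothesis. We know of no earlier NP-hardness result for this problem.

\subsection{One-sided Reliable Learning}

When only false positives are costly, a halfspace is judged by its positive side \cite{KKM}.

\begin{problem}[Positive-Reliable Learning]\label{p:rel}
Maximize $\Pr\{y=1\mid\ip ux>0\}$ over unit vectors $u$.
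\end{problem}

\noindent\textbf{Prior Work on Problem \ref{p:rel}:}
If the best conditional error is $\mathrm{opt}$, then conditional error $\tilde O(\sqrt{\mathrm{opt}})$ can be reached efficiently \cite{HJ25}. The lower bound \eqref{e:old} for this problem is proved in \cite{HJ26}.

\subsection{Subgroup Fairness Auditing}

An auditor views $y$ as a decision and looks for a subgroup that violates statistical parity \cite{KNRW}.

\begin{problem}[Fairness Auditing]\label{p:aud}
Maximize $\bigl|\Pr\{\ip ux>0\}\Pr\{y=1\}-\Pr\{\ip ux>0,\ y=1\}\bigr|$ over unit vectors $u$.
\end{problem}

\noindent\textbf{Prior Work on Problem \ref{p:aud}:}
LWE-based lower bounds under Gaussian marginals are known for general halfspace subgroups \cite{HHJ} and for homogeneous ones \cite{HJ26}. The additive bounds again require $\eps\le1/\log^{1/2+c}d$.

\subsection{Our Results}

For $0<\beta<1$, let $\mathrm{SAT}(\beta)$ be the assumption that 3SAT with $N$ clauses cannot be solved in time $2^{O(N^\beta)}$. Let $\mathrm{LWE}(\beta)$ be the corresponding assumption for LWE in dimension $n$. Section \ref{s:pre} states both formally. The results of \cite{DKR,HJ26} assume $\mathrm{LWE}(\beta)$ for every $\beta<1$.

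\begin{theorem}[Hardness Without Cryptography]\label{t:np}
For each of Problems \ref{p:ag}--\ref{p:aud} and every $c>0$, there is no $\poly(d)$-time $(1,\eps)$-approximation algorithm
\begin{enumerate}
\item[(a)] for $\eps=d^{-c}$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$;
\item[(b)] for $\eps=1/\log^{3/(2\beta)+c}d$, under $\mathrm{SAT}(\beta)$.
\end{enumerate}
This holds even if $y$ is a deterministic function of $x$ and the algorithm is given a formula for it.
\end{theorem}

In particular, Theorem \ref{t:np} covers algorithms with label queries. Under $\mathrm{SAT}(\beta)$, such algorithms cannot run in time $\poly(d)2^{(1/\eps)^b}$ for any $b<2\beta/3$. The proof uses the requirement that the output be a homogeneous halfspace, and the error in (b) is smaller than the one in \cite{HJ26}. Our second theorem has neither limitation.

\begin{theorem}[Hardness From LWE]\label{t:lwe}
The following hold for every $c>0$, for each of Problems \ref{p:ag}--\ref{p:aud}, and for improper learners for Problem \ref{p:ag}.
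\begin{enumerate}
\item[(a)] Under $\mathrm{LWE}(\beta)$, there is no $\poly(d)$-time $(1,\eps)$-approximation algorithm for
\[\eps=1/\log^{(1-\beta)/(2\beta)+c}d.\]
\item[(b)] Assume $\mathrm{LWE}(\beta)$ for every $\beta<1$. Let $\eps=\eps(d)$ be efficiently computable with $1/(\sqrt d\log d)\le\eps\le1/\log^cd$. For every $\alpha<1$, no $(1,\eps)$-approximation algorithm runs in time $d^{O(\eps^{-2\alpha})}$.
\item[(c)] If the LWE assumption holds with $n/\log^bn$ in place of $n^\beta$ for some $b>0$, then the conclusion of (a) holds for $\eps=1/(\log\log d)^{(1+b)/2+c}$.
\end{enumerate}
\end{theorem}

Part (b) removes the factor $\sqrt{\log d}$ from \eqref{e:old} under the same assumption. Polynomial regression shows that $\alpha=1$ is impossible for improper learners. The table lists the errors at which polynomial time is excluded.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
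\hline
Assumption & Huang and Juba \cite{HJ26} & This paper\\
\hline
$\mathsf{NP}\not\subseteq\mathsf{BPP}$ & -- & $d^{-c}$\\
$\mathrm{SAT}(\beta)$ for all $\beta<1$ & -- & $1/\log^{3/2+c}d$\\
$\mathrm{LWE}(1/2)$ & -- & $1/\log^{1/2+c}d$\\
$\mathrm{LWE}(\beta)$ for all $\beta<1$ & $1/\log^{1/2+c}d$ & $1/\log^{c}d$\\
\hline
\end{tabular}
\end{center}

\subsection{Our Techniques}

All three problems amount to maximizing the correlation $F(u)=\E[y\,h_u(x)]$ over the sphere.

For Theorem \ref{t:np}, we construct labels for which $F$ is uniformly close to a multiple of a prescribed odd polynomial. The multiple is governed by the Euclidean norm of the coefficients. We then encode independent sets by the Motzkin--Straus identity \cite{MS}, whose use for optimization on the sphere goes back to Nesterov \cite{Nes}. A bounded-degree graph on $n$ vertices gives coefficient norm $O(\sqrt n)$ and a gap of order $1/n$, so $\eps$ is about $n^{-3/2}$. We add a term that rewards weight on the coordinates of the graph. Because of this term, the gap survives the addition of any number of irrelevant coordinates.

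For Theorem \ref{t:lwe}, we follow \cite{GVV,DKR} in passing to LWE with a $k$-sparse secret and lifting its coordinates from the circle to the line. Their lift preserves the LWE equation in every example, which costs a factor of at least $\sqrt{\log d}$ in the frequency of the label. Some such loss is forced for a purely periodic label: if $\E[y\mid x]=\sin(\omega\ip wx)$, then $\E[yx]=\omega e^{-\omega^2/2}w$, and this reveals $w$ in polynomial time when $\omega=O(\sqrt{\log d})$.

We instead let the lift fail in each coordinate with probability $1/\poly(k)$, and use the failures to make the marginal exactly Gaussian. An example may contain many failed coordinates. Only the $k$ secret ones matter, and their rare failures are label noise. The cost drops to $\sqrt{\log k}$. A coordinatewise lift with an exactly Gaussian marginal was used for parities in \cite{KK}, where the correlation decays exponentially in $k$.

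\section{Preliminaries}\label{s:pre}

\textbf{Notations:} We write $\T=\R/\Z$, and $\phi,\Phi$ for the standard normal density and distribution function. The base of $\log$ is $2$. The probabilists' Hermite polynomials are $H_j$. For a multi-index $J$ we put $H_J(x)=\prod_iH_{J_i}(x_i)$; these are orthogonal under $\N(0,I)$, with $\E H_J^2=J!$. We set
\[F(u)=\E[y\,h_u(x)],\qquad F^*=\max_{\|u\|=1}F(u)=\max_{\|u\|=1}|F(u)|.\]

An algorithm with time bound $t$ is stopped after $t$ steps on every input. It reads at most $t$ bits of any real number. Our reductions can be carried out to that precision with polynomial overhead and negligible statistical error, so we describe them over the reals.

\begin{lemma}[Estimating the Best Correlation]\label{l:est}
Suppose one of Problems \ref{p:ag}--\ref{p:aud} has a time-$t$ $(1,\eps)$-approximation algorithm. Then $t+O(\eps^{-2})$ examples and $\poly(t,d,1/\eps)$ time suffice to compute a number $\hat F$ with
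\[\Pr\{\hat F\ge F^*-5\eps\}\ge0.89,\qquad\Pr\{\hat F\le F^*+\eps\}\ge0.99.\]
For an improper learner, the first bound still holds, and the second holds when $y$ is a uniform sign independent of $x$.
\end{lemma}

\begin{proof}
Since $\E h_u=0$, we have $\Pr\{y=1,h_u=1\}=(1+\E y+F(u))/4$. The three objectives are therefore $(1-F(u))/2$, $(1+\E y+F(u))/2$ and $|F(u)|/4$. So a successful run returns a hypothesis $h$ with $|\E[yh]|\ge F^*-4\eps$.

Let $\hat F$ be the absolute empirical correlation of $h$ on $O(\eps^{-2})$ fresh examples. By Hoeffding's inequality it is within $\eps$ of $|\E[yh]|$ with probability $0.99$. Finally, $|\E[yh]|\le F^*$ if $h$ is a homogeneous halfspace, and $\E[yh]=0$ for every $h$ if $y$ is an independent uniform sign.
\end{proof}

\noindent\textbf{Satisfiability:} The Exponential Time Hypothesis was recently refuted (see \cite{Agg}), and we do not use it. We keep the exponent as a parameter.

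\begin{assumption}[$\mathrm{SAT}(\beta)$]
No bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{O(N^\beta)}$.
\end{assumption}

Let $\is(G)$ be the independence number of a graph $G$. The next fact is the quasilinear PCP theorem \cite{BS,Din}, followed by the linear-size reductions of \cite{PY} to bounded-occurrence 3SAT and then to bounded-degree independent set.

\begin{fact}\label{f:pcp}
There are constants $\zeta,\Delta,C>0$ and a polynomial-time map from 3CNF formulas with $N$ clauses, $N$ large, to pairs $(G,a)$ as follows. The graph $G$ has maximum degree at most $\Delta$ and $n$ vertices, where $N\le n\le N\log^CN$ and $1\le a\le n$. If the formula is satisfiable, then $\is(G)\ge a$. Otherwise $\is(G)\le(1-\zeta)a$.
\end{fact}

\begin{fact}[Motzkin--Straus \cite{MS}]\label{f:ms}
For $G=([n],E)$, let $Q_G(w)=\sum_iw_i^4+2\sum_{\{i,j\}\in E}w_i^2w_j^2$. Then $\min_{\|w\|=1}Q_G(w)=1/\is(G)$.
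\end{fact}

\noindent\textbf{Learning With Errors:} We use Regev's problem \cite{Reg} with Gaussian noise, as in \cite{HJ26}, and divide the labels by the modulus.

\begin{definition}[LWE]
In LWE with parameters $(n,q,\sigma)$, the samples are pairs $(a,b)\in\Z_q^n\times\T$ with independent uniform vectors $a$. Under the alternative hypothesis, $b=(\ip as+e)/q\bmod1$, where $s\in\Z_q^n$ is uniform and common to all samples, and $e\sim\N(0,\sigma^2)$ is fresh. Under the null hypothesis, $b$ is uniform and independent of $a$. The advantage of a test is its acceptance probability under the alternative minus that under the null.
\end{definition}

\begin{assumption}[$\mathrm{LWE}(\beta)$]
Let $q=n^2$ and $\sigma=C\sqrt n$ for a sufficiently large constant $C$. No test using $2^{O(n^\beta)}$ time and samples has advantage $2^{-O(n^\beta)}$ for infinitely many $n$.
\end{assumption}

\section{Existence of Non-trivial Halfspaces in the Hard Instances}

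This section constructs the two kinds of labels used in Section \ref{s:hard}. No hardness assumption is involved.

\subsection{Labels With a Prescribed Correlation}

\begin{proposition}[Realizing a Polynomial]\label{p:real}
Let $P(u)=\sum_Jp_Ju^J$ be an odd polynomial of degree at most $5$ on $\R^d$. Suppose that $\sum_Jp_J^2\le R^2$ and that $P$ does not involve some coordinate, indexed by $*$. Let $r\ge2$ be an integer and $B=10Rr^{5/2}$. There is an explicit function $y:\R^d\to\{\pm1\}$, depending only on $x_*$ and the variables of $P$, such that
\[\bigl|F(u)-P(u)/B\bigr|\le3\cdot2^{-r}\qquad\text{for every unit }u\in\R^d.\]
\end{proposition}

\begin{proof}
Let $(c_1,c_3,c_5)=\sqrt{2/\pi}\,(1,-1,3)$, and define
\[
f(x)=\frac1B\sum_J\frac{p_J}{c_{|J|}}H_J(x),\qquad
U(t)=2\operatorname{frac}\bigl(2^r\Phi(t)\bigr)-1,\qquad
y(x)=\sgn\bigl(f(x)-U(x_*)\bigr).
\]
By Lemma \ref{l:herm} below, $\E[fh_u]=P(u)/B$. Let $\bar f$ be $f$ clipped to $[-1,1]$. We compare $f$ with $\bar f$, and then $\bar f$ with $y$.

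We have $J!/c_{|J|}^2\le\frac\pi2\cdot\frac{120}9<25$, so $\|f\|_2\le5R/B$ by orthogonality. Gaussian hypercontractivity states that $\|f\|_r\le(r-1)^{5/2}\|f\|_2$ for polynomials of degree at most $5$ \cite[Chapter 5]{Jan}. Hence $\|f\|_r\le1/2$. Since $|f-\bar f|\le|f|^r$ pointwise,
\[\E|f-\bar f|\le2^{-r}.\]

Now fix all coordinates except $x_*$, and cut the $x_*$-axis into $2^r$ consecutive intervals of equal Gaussian mass. Conditioned on any one interval, $U(x_*)$ is uniform on $[-1,1]$, so $y-\bar f$ has mean zero. The function $h_u$ is constant on all but at most one interval. On that interval we use $|y-\bar f|\le2$. Thus $|\E[(y-\bar f)h_u]|\le2\cdot2^{-r}$, and the two errors add up to the claim.
\end{proof}

\begin{lemma}\label{l:herm}
If $\|u\|=1$ and $|J|=j\in\{1,3,5\}$, then $\E[H_J(x)h_u(x)]=c_ju^J$.
\end{lemma}

\begin{proof}
For every $\xi\in\R^d$,
\[\E\bigl[e^{\ip\xi x-\|\xi\|^2/2}\bigm|\ip ux=t\bigr]=e^{\ip\xi ut-\ip\xi u^2/2}.\]
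Comparing coefficients of $\xi^J$ in these generating functions gives $\E[H_J(x)\mid\ip ux=t]=u^JH_j(t)$. Since $(H_{j-1}\phi)'=-H_j\phi$, we have $\int H_j(t)\sgn(t)\phi(t)\,dt=2\phi(0)H_{j-1}(0)$ for odd $j$. The values $H_0(0),H_2(0),H_4(0)$ are $1,-1,3$.
\end{proof}

\subsection{Labels From a Sparse Sum on the Circle}

For an integer $k\ge1$, put
\[\tau_k=\frac1{10\sqrt{k\ln(4k)}}.\]

\begin{proposition}[Gaussian Lift]\label{p:lift}
For $k\le M$ there is an efficient randomized map from $(X,Y)\in\T^M\times\T$ to $(x,y)\in\R^M\times\{\pm1\}$ with the following properties. If $X$ is uniform, then $x\sim\N(0,I_M)$, and:
\begin{enumerate}
\item[(i)] If $Y$ is uniform and independent of $X$, then $y$ is a uniform sign independent of $x$.
\item[(ii)] Suppose $Y=\sum_{i\in S}X_i+z\bmod1$, where $|S|=k$ and $z$ is an independent centered Gaussian of variance at most $1/100$. Then $F(w)\ge\tau_k$ for $w=\mathbf1_S/\sqrt k$.
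\end{enumerate}
The map does not depend on $S$.
\end{proposition}

\begin{proof}
Let $\lambda=\sqrt{\ln(4k)}$, $p=(4k)^{-18}$ and $g\sim\N(0,1)$. The density of $\lambda g\bmod1$ is
\[\rho(t)=1+2\sum_{j\ge1}e^{-2\pi^2\lambda^2j^2}\cos(2\pi jt).\]
As $2\pi^2>19$, we have $|\rho-1|\le3(4k)^{-19}\le p$. So $\rho=(1-p)+p\rho'$ for a probability density $\rho'$ on $\T$ with $0\le\rho'\le2$.

Treat the coordinates independently. With probability $1-p$ set $X_i'=X_i$, and otherwise draw $X_i'$ from $\rho'$. Then draw $x_i$ from the set $(X_i'+\Z)/\lambda$ with probabilities proportional to $\phi$. The variable $X_i'$ has density $\rho$, and the second step samples $g$ conditioned on $\lambda g\equiv X_i'$. Hence the $x_i$ are independent standard Gaussians. Finally, draw $y\in\{\pm1\}$ with mean $\sin(2\pi Y)$. Claim (i) is immediate.

For (ii), let $\omega=2\pi\lambda\sqrt k>7$. With probability at least $1-kp$, no coordinate in $S$ is redrawn. In that case $2\pi Y\equiv\omega\ip wx+2\pi z\pmod{2\pi}$. Since $z$ is symmetric and independent of $x$,
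\begin{align*}
F(w)&\ge\E\bigl[\sin(\omega\ip wx+2\pi z)\,h_w(x)\bigr]-2kp\\
&=\E[\cos2\pi z]\cdot\E[\sin(\omega g)\sgn g]-2kp.
\end{align*}
The first factor is at least $e^{-2\pi^2/100}>0.82$. By Lemma \ref{l:sine} below, the second is at least $0.79/\omega$. Their product exceeds $0.103/(\lambda\sqrt k)$. Also $2kp\le(4k)^{-17}\le4^{-16}/(\lambda\sqrt k)$. Therefore $F(w)\ge\tau_k$.
\end{proof}

Estimates of the following kind also appear in \cite{Tie,HJ26}.

\begin{lemma}\label{l:sine}
For $\omega>0$ and $g\sim\N(0,1)$, we have $\E[\sin(\omega g)\sgn g]\ge\sqrt{2/\pi}\,(1-e^{-\omega^2/2})/\omega$.
\end{lemma}

\begin{proof}
The expectation is $\sqrt{2/\pi}\,I(\omega)$, where $I(\omega)=\int_0^\infty\sin(\omega t)e^{-t^2/2}dt$. Integration by parts gives $I'=1-\omega I$, and $I(0)=0$. So
\[I(\omega)=e^{-\omega^2/2}\int_0^\omega e^{t^2/2}dt\ge e^{-\omega^2/2}\int_0^\omega\frac t\omega e^{t^2/2}dt=\frac{1-e^{-\omega^2/2}}\omega.\qedhere\]
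\end{proof}

\section{Hardness of Identifying Homogeneous Halfspaces}\label{s:hard}

Each lower bound has two steps. We first show that it is hard to tell a large value of $F^*$ from a small one. Lemma \ref{l:est} then gives inapproximability for all three problems at once.

\subsection{Hardness From Satisfiability}

\begin{theorem}[A Gap in the Best Correlation]\label{t:gap}
There is a constant $C'$ and a polynomial-time map with the following property. It takes a 3CNF formula with $N$ clauses, $N$ large, and returns a rational $\tau$ and a formula for a label function $y(x)$ on $d_0\le N\log^{C'}N$ coordinates. Put $\Gamma=N^{-3/2}\log^{-C'}N$. In every dimension $d\ge d_0$:
\begin{description}
\item[Satisfiable case:] $F^*\ge\tau$.
\item[Unsatisfiable case:] $F^*\le\tau-\Gamma$.
\end{description}
\end{theorem}

\begin{proof}
Take $(G,a)$ from Fact \ref{f:pcp} and let $d_0=n+2$. Write $u=(u_0,w,u_*,\dots)\in\R^d$ with $w\in\R^n$, and define
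\[P(u)=u_0\bigl(\|w\|^2-Q_G(w)\bigr).\]
This polynomial is odd and has degree $5$. Its squared coefficients sum to $2n+4|E|\le R^2$, where $R=\sqrt{(2+2\Delta)n}$.

\textbf{The maximum of $P$.} Let $\|u\|=1$ and $s=\|w\|^2$. Fact \ref{f:ms} and the bound $Q_G(w)\le\|w\|^4$ give
\[0\le\|w\|^2-Q_G(w)\le s-s^2/\is(G).\]
Also $u_0\le\sqrt{1-s}$. For each $s\in[0,1]$, both upper bounds can be attained at once. Hence, for every $d\ge d_0$,
\[\max_{\|u\|=1}P(u)=\Psi\bigl(1/\is(G)\bigr),\qquad\text{where}\quad\Psi(\theta)=\max_{0\le s\le1}\sqrt{1-s}\,(s-\theta s^2).\]

Let $0\le\theta\le\theta'\le1$, and let $s$ attain $\Psi(\theta')$. Comparison with the point $1/2$ shows that $\Psi(\theta')>1/6$. Thus $s\ge s\sqrt{1-s}>1/6$. Using this $s$ in the definition of $\Psi(\theta)$ gives
\begin{equation}\label{e:slope}
\Psi(\theta)-\Psi(\theta')\ge(\theta'-\theta)\,s^2\sqrt{1-s}\ge(\theta'-\theta)/36.
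\end{equation}
In the satisfiable case, $\max P\ge\Psi(1/a)$. In the unsatisfiable case, $1/\is(G)-1/a\ge\zeta/n$, so \eqref{e:slope} gives $\max P\le\Psi(1/a)-\zeta/(36n)$.

\textbf{The labels.} Apply Proposition \ref{p:real} with $r=\lceil2\log n\rceil$, and put
\[\eta=\frac\zeta{36nB}=\Theta\bigl(n^{-3/2}\log^{-5/2}n\bigr).\]
For large $n$, the error $3\cdot2^{-r}\le3/n^2$ is at most $\eta/4$. Let $V=\Psi(1/a)/B$. Then $F^*\ge V-\eta/4$ in the satisfiable case, and $F^*\le V-3\eta/4$ otherwise. A grid search over $s$ finds a rational $\tau\in[V-\eta/2,\,V-\eta/4]$ in polynomial time. Since $n\le N\log^CN$, we have $\eta/4\ge\Gamma$ for a suitable $C'$.
\end{proof}

\begin{corollary}[Theorem \ref{t:np}]
Let $d\ge d_0$ and $\eps\le\Gamma/7$. A time-$t$ $(1,\eps)$-approximation algorithm in dimension $d$ for any of Problems \ref{p:ag}--\ref{p:aud} decides 3SAT with $N$ clauses in randomized time $\poly(t,d,N)$. Consequently, Theorem \ref{t:np} holds.
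\end{corollary}

\begin{proof}
We may take $\eps=\Gamma/7$. We know the formula for $y(x)$, so we can give it to the algorithm, generate examples and answer queries. Compute $\hat F$ by Lemma \ref{l:est}, and accept if $\hat F\ge\tau-5\eps$. A satisfiable formula is accepted with probability at least $0.89$. For an unsatisfiable formula, $\hat F\le\tau-6\eps$ with probability at least $0.99$.

For Theorem \ref{t:np}(a), take $d=\lceil N^{\max\{2,2/c\}}\rceil$. Then $d\ge d_0$ and $d^{-c}\le N^{-2}\le\Gamma/7$ for large $N$, and the total time is $\poly(N)$.

For Theorem \ref{t:np}(b), take $d=2^{\lceil N^\beta\rceil}$. The error is then at most $N^{-3/2-c\beta}\le\Gamma/7$ for large $N$, and the total time is $2^{O(N^\beta)}$.
\end{proof}

\subsection{Hardness From Learning With Errors}

We use parameters $k\le d$ and $(n,q,\sigma)$ satisfying
\begin{equation}\label{e:par}
q\ge20\sigma\sqrt k\qquad\text{and}\qquad D^k\ge100q^n,\quad\text{where }D=\lfloor d/k\rfloor.
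\end{equation}
Split the first $M=kD$ coordinates into $k$ blocks of size $D$. A \emph{transversal} is a set $S$ with one coordinate from each block.

The hybrid argument in the next proof is a version of the sparse-secret reduction of \cite{GVV}, which builds on \cite{GKPV,BLPRS,Mic}. Conditioning Gaussian noise on a linear hint is also a known device; see \cite{KLSS}. We give the full argument to track the parameters. The new step is Proposition \ref{p:lift}.

\begin{theorem}[Indistinguishability]\label{t:ind}
Assume \eqref{e:par}. There are distributions with marginal $\N(0,I_d)$ as follows.
\begin{description}
\item[Alternative Hypothesis:] $\D_S$ for a uniformly random transversal $S$. Every $\D_S$ has $F^*\ge\tau_k$.
\item[Null Hypothesis:] $y$ is a uniform sign independent of $x$.
\end{description}
Suppose a time-$t$ test on $m$ examples distinguishes them with advantage $\delta$. Then LWE with parameters $(n,q,\sigma)$ and $d+1$ samples can be solved in time $\poly(t,m,d)$ with advantage at least $(\delta-1/20)/(2m)$.
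\end{theorem}

\begin{proof}
Let $\nu=\sigma/q$, so that $4k\nu^2\le1/100$. We define four experiments, each of which outputs $m$ pairs $(X,Y)\in\T^M\times\T$. The transversal $S$, the matrix $A\in\Z_q^{M\times n}$ with rows $a_i$, and the vector $a_0\in\Z_q^n$ are drawn once, independently and uniformly. Everything else is fresh for each pair.
\begin{description}
\item[$E_0$:] $X$ is uniform and $Y=\sum_{i\in S}X_i+z$, where $z\sim\N(0,4k\nu^2)$.
\item[$E_1$:] As $E_2$ below, but with $a_0$ replaced by $\sum_{i\in S}a_i$.
\item[$E_2$:] $X=As/q+e$ and $Y=\ip{a_0}s/q+e_0$. Here $s\in\Z_q^n$ is uniform, $e\sim\N(0,2\nu^2I_M)$ and $e_0\sim\N(0,2k\nu^2)$.
\item[$E_3$:] $(X,Y)$ is uniform.
\end{description}
Apply Proposition \ref{p:lift} to each pair, and append $d-M$ independent Gaussian coordinates. Let $\D_S$ be the resulting distribution in $E_0$, given $S$. It has the stated properties, and $E_3$ gives the null hypothesis. Let $p_i$ be the probability that the test accepts in $E_i$. Then $p_0-p_3\ge\delta$.

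\textbf{Many secrets.} Suppose a procedure receives a uniform matrix $A'$ and $m$ vectors. In the \emph{real} case each vector is $A's/q+\N(0,\nu^2I)\bmod1$ with its own uniform secret $s$. In the \emph{uniform} case all vectors are uniform. Given one LWE instance with matrix $A'$, place its label vector at a random position in $[m]$. Fill the earlier positions with real vectors and the later ones with uniform vectors. By telescoping, this gives an LWE test with $1/m$ times the signed advantage of the procedure.

\textbf{$E_2$ versus $E_3$.} Use $M+1$ rows. Add Gaussian noise of variance $\nu^2$ to the first $M$ entries of each vector, and of variance $(2k-1)\nu^2$ to the last. The real case becomes $E_2$ and the uniform case becomes $E_3$. We obtain an LWE test with advantage $(p_2-p_3)/m$.

\textbf{$E_1$ versus $E_2$.} For distinct transversals $S,S'$, the sums $\sum_Sa_i$ and $\sum_{S'}a_i$ agree with probability $q^{-n}$, because some row occurs in only one of them. So $S\mapsto\sum_Sa_i$ is a universal hash family on a set of size $D^k$. By the leftover hash lemma \cite{HILL}, the statistical distance between $(A,\sum_Sa_i)$ and $(A,a_0)$ is at most $\frac12\sqrt{q^n/D^k}\le1/20$. The two experiments apply the same randomized map to these inputs, so $|p_1-p_2|\le1/20$.

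\textbf{$E_0$ versus $E_1$.} Let $w=\mathbf1_S/\sqrt k$. In $E_1$ we have $Y=\sum_{i\in S}X_i+z$, where
\[z=e_0-\sqrt k\ip we\sim\N(0,4k\nu^2),\qquad\operatorname{Cov}(e,z)=-2\nu^2\sqrt k\,w.\]
Given $z$, the vector $e$ is therefore Gaussian with mean $-zw/(2\sqrt k)$ and covariance $\nu^2(2I-ww^\top)$. So $(e,z)$ has the same law as $(e'+e'',z)$, where
\[e''\mid z\ \sim\ \N\Bigl(-\frac{zw}{2\sqrt k},\ \nu^2(I-ww^\top)\Bigr)\]
and $e'\sim\N(0,\nu^2I)$ is independent of $(e'',z)$.

Now use $M$ rows, and let the procedure choose $S$ itself. For each input vector $b$, it samples $(e'',z)$ and outputs $X=b+e''$ and $Y=\sum_{i\in S}X_i+z$. The real case gives $E_1$. In the uniform case $X$ is uniform and independent of $z$, which gives $E_0$. Negating the answer of the test, we obtain an LWE test with advantage $(p_0-p_1)/m$.

Finally, $(p_0-p_1)+(p_2-p_3)\ge\delta-1/20$. Running one of the two LWE tests at random gives the stated advantage. The time bound holds because $n\log q\le k\log d\le d^2$.
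\end{proof}

\begin{corollary}[Theorem \ref{t:lwe}]
Assume \eqref{e:par} and $\eps\le\tau_k/7$. Suppose one of Problems \ref{p:ag}--\ref{p:aud} has a $(1,\eps)$-approximation algorithm in dimension $d$ with time bound $t\ge d$, possibly improper in the case of Problem \ref{p:ag}. Then LWE with parameters $(n,q,\sigma)$ can be solved in time $\poly(t)$ with advantage $1/\poly(t)$. Consequently, Theorem \ref{t:lwe} holds.
\end{corollary}

\begin{proof}
We may take $\eps=\tau_k/7$. By Lemma \ref{l:est}, we have $\hat F\ge2\eps$ with probability at least $0.89$ under each $\D_S$. Under the null, $\hat F\le\eps$ with probability at least $0.99$. The first claim follows from Theorem \ref{t:ind} with $\delta=0.88$ and $m=\poly(t)$.

It remains to choose the parameters. Recall that $q=n^2$ and $\sigma=O(\sqrt n)$. All inequalities below are for large $n$ and $d$.

\textbf{Parts (a) and (c).} Let $h=n^\beta$ for (a) and $h=n/\log^bn$ for (c). Set
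\[d=2^{\lceil h\rceil},\qquad k=\lceil5n\log n/h\rceil.\]
Then $k\le n$ and $D\ge\sqrt d$. So $20\sigma\sqrt k=O(n)\le q$ and $k\log D\ge\frac52n\log n\ge\log(100q^n)$, which is \eqref{e:par}.

In (a) we have $\eps\le n^{-(1-\beta)/2-c\beta}$ and $\tau_k=n^{-(1-\beta)/2-o(1)}$. In (c) we have $\eps=O((\log n)^{-(1+b)/2-c})$ and $\tau_k=(\log n)^{-(1+b)/2-o(1)}$. In both cases $\eps\le\tau_k/7$. A $\poly(d)$-time algorithm would thus solve LWE in time $2^{O(h)}$ with advantage $2^{-O(h)}$, contrary to the assumption.

\textbf{Part (b).} We may assume $\alpha\ge1/2$. Fix $\alpha'\in(\alpha,1)$, and put
\[K=\eps^{-2},\qquad L=K^\alpha\log d,\qquad\theta=\frac{\alpha'-\alpha}{2+1/c},\qquad k=\lceil K^{\alpha'}\rceil,\qquad n=\lceil L^{1+\theta}\rceil.\]
The supposed algorithm runs in time $2^{O(L)}$. Since $K\to\infty$ and $\alpha'<1$, we have $\eps\le\tau_k/7$.

We check \eqref{e:par}. From $K\le L^2\le n^2$ we get $20\sigma\sqrt k=O(n^{3/2})\le q$. From $K\le d\log^2d$ we get $\log D=\Omega(\log d)$. From $\log d\le K^{1/(2c)}$ we get $L\le K^{1+1/(2c)}$, and hence $K^{\alpha'-\alpha}\ge L^{2\theta}$. Therefore
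\[k\log D=\Omega\bigl(LK^{\alpha'-\alpha}\bigr)=\Omega(L^{1+2\theta}),\qquad\text{whereas}\qquad\log(100q^n)=O(L^{1+\theta}\log L).\]

So \eqref{e:par} holds. With $\beta=1/(1+\theta)$, LWE in dimension $n=n(d)$ is solved in time $2^{O(n^\beta)}$ with advantage $2^{-O(n^\beta)}$. Given such an $n$, a matching $d\le2^L\le2^{n^\beta}$ can be found by enumeration. As $n(d)\to\infty$, this contradicts $\mathrm{LWE}(\beta)$.
\end{proof}

\section{Future Work}

We do not know whether the exponent $3/2$ in Theorem \ref{t:np} can be lowered under a satisfiability assumption. By Proposition \ref{p:real}, it would suffice to find hard polynomials with a larger gap relative to their coefficient norm.

Theorem \ref{t:lwe} does not cover every $\eps=o(1)$, although the statistical query bounds suggest hardness there. The obstacle is the condition $D^k\ge100q^n$, which forces $k$ to grow with $\log q$. A reduction from standard LWE to secrets of constant sparsity would combine with Proposition \ref{p:lift} to cover the remaining range.

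\end{document}
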